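\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LWE}{\mathsf{LWE}}

\title{Computational Limits on the Contamination Dependence\\
of Sparse Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust estimator of Du, Balakrishnan and Singh for sparse generalized
linear models has error of order $\eps\|\beta\|_2$, up to logarithms, when an
$\eps$ fraction of the data is arbitrary. Later work removed the factor
$\|\beta\|_2$ for linear regression. We show that in general it cannot be
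removed. For one fixed smooth link the minimax error is $O(\eps)$, and clean
data can be fitted in polynomial time. Yet if learning with errors is
subexponentially hard, every polynomial-time estimator has error
$\eps\|\beta\|_2/\mathrm{polylog}(d)$ once $\eps\|\beta\|_2$ exceeds a
polylogarithm, whatever the polynomial sample size. More generally, we attach
to each logistic-type link an explicit modulus $\omega$, computed from Gaussian
smoothings of the link. We give an efficient estimator with error
$O(\omega(\widetilde O(\eps)))$ for every link, and a matching lower bound for
all low-contrast links to which Stein's method applies, periodic or not.
\end{abstract}

\section{Introduction}

Efficient robust estimators for Gaussian models often need more samples than
inefficient ones. With enough samples, however, they have essentially the same
accuracy. In Huber's model the optimal error $O(\eps)$ is attained in polynomial
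time for sparse means, sparse principal components and sparse linear
regression \cite{DKKPP}. Under contamination in total variation, the known
statistical query barrier for the mean is only a factor $\sqrt{\log(1/\eps)}$
\cite{DKS17}.

One of the earliest results in the area stands apart from this picture. Du,
Balakrishnan and Singh \cite{DBS} estimate a sparse generalized linear model by
writing $\beta$, through Stein's identity, as a multiple of $\E[yx]$. Their
Corollary 3.3 covers non-monotone Lipschitz links, and its error bound is
proportional to $\|\beta\|_2$. For linear regression this factor comes from the
method, and it was removed in \cite{PSBR,LSLC,DKS19}. For the logistic link it
is statistically necessary. This leaves open whether an efficient estimator can
always avoid the factor when an inefficient one can.

We show that it cannot, and we identify what efficient estimators achieve
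instead. Our first contribution is a fixed link for which the guarantee of
\cite{DBS} is optimal in polynomial time, up to logarithms, although it exceeds
the minimax error by a factor that can be any polynomial in the dimension. The
gap is created by the contamination, since clean data are easy. The lower bound
applies to all polynomial-time estimators and rests on learning with errors
(LWE), and so on worst-case lattice problems. Our second contribution is a
formula $\omega$ for the best efficient error. We attain it for every link, with
the $\widetilde O(s^2/\eps^2)$ samples used in \cite{DBS}. We prove it optimal
for every link whose values lie within $1/\mathrm{polylog}(d)$ of $1/2$,
provided $\E[yx]$ is not smaller than the contamination level. We do not know
how to prove the general lower bound without this restriction on the values.

The closest lower bounds are those based on continuous LWE. This problem was
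introduced in \cite{BRST}, and \cite{GVV} derived its hardness from LWE. Song,
Zadik and Bruna \cite{SZB} used it to show that periodic neurons are hard to
learn, and it underlies hardness results for agnostic learning of halfspaces
\cite{DKR,Tiegel,HJ}. Our Lemma~\ref{lem:lift} is the lifting step of this
literature, and the sinusoid in our example comes from \cite{SZB}. These
reductions produce periodic labels. We randomize the period from sample to
sample, which lets us simulate a link with no periodic structure. Statistical
query lower bounds for general index models with label noise are given in
\cite{DIKR}.

On the algorithmic side, \cite{DCB} treats non-monotone links under conditions
that give a convex basin around the truth. Refining an estimate by moments
conditioned on the current index, and analyzing this through the smoothed
derivative of the link, are ideas from agnostic learning \cite{ZWDD,WZDD,DIKR}.
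We combine them with the semidefinite relaxation used in \cite{DBS} and a
triangulation rule for the step size.

Section~\ref{sec:setup} defines the model, the modulus and three examples.
Section~\ref{sec:main} states the results. Section~\ref{sec:tech} describes the
reduction and the estimator, and the appendices contain the proofs.

\section{Background and Problem Setup}\label{sec:setup}

\subsection{Robust estimation}

Let $u:\R\to[0,1]$ be a known $1$-Lipschitz link. Under $P_\beta$,
\[
x\sim N(0,I_d),\qquad y\in\{0,1\},\qquad
\mathbb P(y=1\mid x)=u(\ip{\beta}{x}).
\]
This is the logistic-type model of \cite{DBS}. We assume $\|\beta\|_0\le s$ and
$\|\beta\|_2=B\ge1$. The norm $B$ is known, just as the scalars that depend on
it are taken to be known in \cite{DBS}. We observe $n$ independent samples from
$(1-\eps)P_\beta+\eps Q$, where $Q$ is arbitrary and $\eps$ is below a small
universal constant. An estimator \emph{has error $r$} if
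$\|\widehat\beta-\beta\|_2\le r$ with probability at least $2/3$, for every such
$\beta$ and $Q$.

Throughout, $G,G'$ are independent standard normal variables,
$\varphi_\sigma$ is the $N(0,\sigma^2)$ density, and $c,C$ denote universal
constants. We allow real arithmetic and evaluations of $u$.

Write $u_\rho=u*\varphi_\rho$. For $0\le\rho\le B$ define
\begin{equation}\label{eq:m}
m(\rho)=\rho\,\E\big|u_\rho'\big(\sqrt{B^2-\rho^2}\,G\big)\big|,
\qquad
\omega(\eps)=\max\{\rho\in[0,B]:m(\rho)\le\eps\}.
\end{equation}
Suppose $\beta$ is at distance $\rho$ from a known line. Then $m(\rho)$
measures how strongly the label correlates with the missing direction, given
the projection of $x$ on that line. The modulus $\omega(\eps)$ is the
\emph{largest} scale at which this signal is below $\eps$. The function $m$ is
continuous (see \eqref{eq:flip}) but need not be monotone, so $\omega$ can jump.
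With $\bar u=\E u'(BG)$, Jensen's inequality gives
\begin{equation}\label{eq:stein}
\rho|\bar u|\le m(\rho)\le\rho,
\qquad\text{and hence}\qquad
\eps\le\omega(\eps)\le\eps/|\bar u| .
\end{equation}
The right side is the rate of the Stein estimator, since $\E[yx]=\bar u\beta$.

\subsection{Learning with errors}

In $\LWE(k,\alpha)$ there is a secret $z\in\{\pm1\}^k$. We receive i.i.d.\ pairs
$(a,b)$, with $a$ uniform on $[0,1)^k$ and $b=\ip{a}{z}+e \bmod 1$, where
$|e|\le\alpha$. A solver must output $z$ with probability at least $1/2$, for
every secret and every such law of $e$ given $a$.

\begin{asm}[Subexponential LWE]\label{asm}
There is $c_0>0$ such that, for all large $k$, no circuit of size $2^{k^{c_0}}$
solves $\LWE(k,2^{-k^{c_0}})$.
\end{asm}

The usual problem, with secret in $\{0,1\}^k$, modulus $q\ge4k/\alpha$ and
errors at most $\alpha q/4$, reduces to $\LWE(k,\alpha)$. Divide by $q$, spread
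$a$ uniformly over its cell, and replace $b$ by $2b-\sum_ja_j$. By
\cite{Regev,BLPRS}, the assumption therefore follows from the subexponential
(quantum) hardness of approximating worst-case shortest vectors within
subexponential factors.

\subsection{Illustrative examples}

\noindent{\bf Monotone links.} Here $u_\rho'\ge0$, so $m(\rho)=\rho\bar u$ and
$\omega(\eps)=\min\{B,\eps/\bar u\}$.

\smallskip\noindent{\bf One frequency.} Our main example is
\[
u^\sharp(t)=\tfrac12+\tfrac14\tanh t+\tfrac14\sin t .
\]
The sinusoid determines $\beta$ precisely, but smoothing at a scale much larger
than $1$ erases it. The step survives smoothing, but it only gives
$\bar u\asymp1/B$.

\smallskip\noindent{\bf A ladder of frequencies.} With
$J=1+\lfloor\log_2B\rfloor$, let
\[
u^\flat(t)=\tfrac12+\tfrac14\tanh t+\tfrac1{4J}\sum_{j=0}^{J-1}\sin(2^{-j}t).
\]
Again $\bar u\asymp 1/B$, but now the link carries signal at every scale.

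\section{Main Results}\label{sec:main}

\subsection{A lower bound and a matching estimator}

The lower bound is an unconditional reduction. We say that $u$ has
\emph{contrast} $\eta$ if $|u-\frac12|\le\eta$ everywhere.

\begin{thm}[Lower bound]\label{thm:lower}
Let $k+1\le s\le d$, let $L\ge C\log(nkB/\eps)$, and put $\Gamma=kL^3$. Suppose
that one of the following holds:
\begin{enumerate}
\item[(a)] $u$ has contrast $1/\Gamma$, $B|\bar u|\ge\eps$, and
$r=\omega(\eps/\Gamma)$;
\item[(b)] $u=u^\sharp$, $\eps B\ge\Gamma$, and $r=\eps B/\Gamma$.
\end{enumerate}
Then any estimator with $n$ samples and error $r$ yields a solver for
$\LWE(k,\eps/(BL))$. The solver is given $r$, uses at most $n$ samples, calls
the estimator once, and takes $\mathrm{poly}(n,d,B,L,1/\eps)$ further time.
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
For every link, there is an estimator that uses
$Cs^2\eps^{-2}\log^3(B/\eps)\log(dB/\eps)$ samples, runs in time
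$\mathrm{poly}(d,B,1/\eps)$, and has error
$4\,\omega\big(C\eps\sqrt{\log(1/\eps)}\big)$.
\end{thm}

For the rest of this section let $B$ and $1/\eps$ be at most polynomial in $d$,
and grant Assumption~\ref{asm}. Take $k=\lceil(\log d)^{2/c_0}\rceil$ and
$L=\log^2d$, so that $\Gamma=\mathrm{polylog}(d)$, and let $s\ge k+1$. Then
$2^{k^{c_0}}$ exceeds every polynomial in $d$. A Lipschitz link can be tabulated
to inverse-polynomial accuracy on the range that matters. Theorem~\ref{thm:lower}
thus rules out all polynomial-time estimators, and we obtain the following.

\begin{cor}[Optimal efficient error]\label{cor:char}
Let $u$ have contrast $1/\Gamma$, with $B|\bar u|\ge\eps$. The smallest error of
a polynomial-time estimator lies between $\omega(\eps/\Gamma)$ and
$4\,\omega(\eps\Gamma)$.
\end{cor}

Several comments are in order. The lower bound allows any polynomial sample
size, so it is separate from the familiar gap between $s$ and $s^2$ samples. The
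condition $B|\bar u|\ge\eps$ says only that $\|\E[yx]\|_2\ge\eps$, without which
the Stein estimator is uninformative. Finally, low contrast does not restrict
the shape of the link. Flipping each label independently with probability
$\frac12-\frac1\Gamma$ turns any link into one of contrast $1/\Gamma$, and
multiplies $m$ by $2/\Gamma$.

\subsection{The examples}

\begin{cor}[The norm factor is necessary]\label{cor:norm}
Let $u=u^\sharp$ and $B\ge C$.
\begin{enumerate}
\item An estimator with unbounded running time has error $C\eps$, using
$Cs\log(dB/\eps)/\eps^2$ samples.
\item If $\eps\sqrt{\log(1/\eps)}\le c/B$, a polynomial-time estimator has error
$C\eps\sqrt{\log(1/\eps)}$. In particular, clean data can be fitted to any
inverse-polynomial accuracy in polynomial time.
\item If $\eps\ge\Gamma/B$, no polynomial-time estimator has error
$\eps B/\Gamma$, while error $C\eps B\sqrt{\log(1/\eps)}$ is attainable.
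\end{enumerate}
\end{cor}

As $\eps$ crosses $1/B$, the efficient error jumps from about $\eps$ to about
$\eps B$, while the minimax error stays $O(\eps)$. Parts 1 and 3 also hold in
the additive model $y=\tanh\ip{\beta}{x}+\sin\ip{\beta}{x}+N(0,1)$ of
\cite{DBS} as far as the minimax error and the hardness are concerned
(Appendix~\ref{app:ex}). The other two examples have no such gap.

\begin{cor}\label{cor:other}
For $u^\flat$ and $\eps\sqrt{\log(1/\eps)}\le c/J$, a polynomial-time estimator
has error $CJ\eps\sqrt{\log(1/\eps)}$. For a monotone link, no estimator at all
has error $c\,\omega(\eps)$.
\end{cor}

For $u^\flat$, Theorem~\ref{thm:upper} thus replaces the factor $B$ of
\cite{DBS} by $\log B$.

\section{Reduction, Algorithm and Technical Insights}\label{sec:tech}

\subsection{The reduction}

We hide the secret in a small perturbation of a known vector. For a parameter
$\lambda$ with $k\lambda^2\le B^2/2$, let
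\[
\beta=(B_0,\lambda z,0,\dots,0),\qquad B_0^2=B^2-k\lambda^2 .
\]
An estimate with error less than $\lambda$ reveals $z$ through its signs. Write
$\ip{\beta}{x}=t_0+\xi$, where $t_0=B_0x_1$ is known to the reduction and
$\xi\sim N(0,k\lambda^2)$ is not. Put
\[
W=\lambda\sqrt{kL},\qquad
\mathcal E=\{|\xi|\le W,\ |t_0|\le B\sqrt L\},\qquad
\alpha=\eps/(BL).
\]
Then $\mathbb P(\mathcal E^c)\le4e^{-L/2}$.

\paragraph{Lifting.} An LWE sample reveals $\xi$ modulo a short period, which we
are free to choose.

\begin{lem}\label{lem:lift}
Given $0<T\le\lambda/\sqrt L$ and one LWE sample, we can produce $x\in\R^d$ and
a coset $\Lambda=\xi+\delta+T\Z$ with $|\delta|\le\alpha T$. The law of $x$ is
within total variation $ke^{-L}$ of $N(0,I_d)$.
\end{lem}

\paragraph{Random periods.} A coset determines a $T$-periodic function of $\xi$,
which is enough for $u^\sharp$. For a general link we sum the centered link over
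all plausible points of the coset. One term is the right one. When $T$ is drawn
from a Gaussian, every other term averages to a value of the \emph{smoothed}
link, which is nearly constant if $m$ is small. Low contrast ensures that the
sum is a probability.

\begin{lem}\label{lem:period}
In each case of Theorem~\ref{thm:lower} there are $\lambda>r$, a known function
$\pi:\R\to[0,1]$ with $\E\pi(t_0)\le\eps/2$, and a rule that draws a label
$\tilde y$ from the output of Lemma~\ref{lem:lift}, such that on $\mathcal E$,
\[
\big|\mathbb P(\tilde y=1\mid x)-u(\ip{\beta}{x})\big|\le\pi(t_0).
\]
\end{lem}

\paragraph{Padding.} Huber's adversary can only add mass. Because the bound
$\pi(t_0)$ does not involve the secret, we can add enough to cover the
simulation error.

\begin{lem}\label{lem:pad}
Using at most one pair $(x,\tilde y)$ as in Lemma~\ref{lem:period}, we can
sample from a law within total variation $\mathbb P(\mathcal E^c)$ of
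$(1-\eps)P_\beta+\eps Q$, for some $Q$.
\end{lem}

\subsection{The estimator}

\paragraph{One set of weights for many functionals.} The law of $x$ does not
depend on $\beta$. Weights computed from the covariates alone therefore control
every functional $\E[\psi(x,y)x]$ with $|\psi|\le1$. This observation is used
for Chow parameters in \cite{DKS18}; here is a sparse version.

\begin{lem}\label{lem:weights}
Fix $M$ functions $\psi$ with values in $[-1,1]$. From
$CS^2\log(dM/\delta)/\eps^2$ samples we can compute, in polynomial time, vectors
$\widehat\theta_\psi$ such that with probability $1-\delta$,
\[
\big|\ip{v}{\widehat\theta_\psi-\E_{P_\beta}[\psi x]}\big|
\le\eps_1:=C\eps\sqrt{\log(1/\eps)}
\]
for all of these $\psi$ and all $S$-sparse unit vectors $v$.
\end{lem}

\paragraph{Probes.} For a unit vector $a$, let $\beta_a$ be the projection of
$\beta$ on $a^\perp$, and let $\rho(a)=\|\beta_a\|_2$. For any bounded function
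$\sigma$, the projection of $\E[y\,\sigma(\ip{a}{x})x]$ on $a^\perp$ is parallel
to $\beta_a$. The best choice of $\sigma$ gives it length $m(\rho(a))$.

\begin{lem}\label{lem:probe}
Let $\|a\|_0+2s\le S$ and $\zeta=4\eps_1$. Applying Lemma~\ref{lem:weights} to
$O(B/\eps)$ functions gives a vector $p(a)\perp a$, with at most $s$ nonzero
coordinates outside the support of $a$, such that
\begin{enumerate}
\item[(i)] $p(a)$ is within $\zeta$ of a multiple of $\beta_a$ of length at most
$\rho(a)$;
\item[(ii)] $\|p(a)\|_2\ge m(\rho(a))-\zeta$.
\end{enumerate}
\end{lem}

\paragraph{Triangulation.} Call $a$ \emph{quiet} if $\|p(a)\|_2\le20\zeta$, and
\emph{loud} otherwise. A loud probe gives the direction of $\beta_a$ but not its
length, because $m$ is not monotone. So we move along that direction until the
probe points sideways. The estimator starts from $a=e_1$ and repeats the
following steps while $a$ is loud.
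\begin{enumerate}
\item Put a grid of angular spacing at most $\eps/B$ on the unit circle of the
plane spanned by $a$ and $p(a)$. Probe every grid point, using one fresh batch.
\item Replace $a$ by a grid point $a'$ that is quiet, or whose probe makes an
angle of at least $60^\circ$ with the tangent line to the circle at $a'$.
\end{enumerate}
It outputs $\pm Ba$, choosing the sign from the estimate of $\E[yx]$.

\section{Conclusion and Future Directions}

The norm factor in \cite{DBS} is a real computational cost for some links, and
the modulus $\omega$ describes when it arises. The main open problem is to
extend Corollary~\ref{cor:char} to all links of constant contrast. Our
simulation loses a factor equal to the number of plausible points in a coset,
and we avoid this loss only for periodic components. It would also be useful to
sharpen the logarithmic factors and to adapt the estimator to an unknown norm.

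\appendix

\section{Proofs for the Reduction}

The constant in $L\ge C\log(nkB/\eps)$ is taken large, so $L$ itself is large. A
quantity is \emph{negligible} if it is at most $\mathrm{poly}(k,L)e^{-L/16}$.
Such a quantity is much smaller than both $\eps$ and $1/n$.

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $\gamma=\lambda/T\ge\sqrt L$. Given $(a,b)$, draw $x'\in\R^k$ from
$N(0,I_k)$ conditioned on $\gamma x'\equiv a \pmod 1$. This is a product of
one-dimensional discrete Gaussians. Place $x'$ in coordinates $2,\dots,k+1$ of
$x$, and fill the other coordinates with fresh standard normals. Since $z$ is
integral, $b\equiv\gamma\ip{z}{x'}+e\pmod1$. Hence $Tb\equiv\xi+Te\pmod T$, and
we output $\Lambda=Tb+T\Z$.

If $a$ had the law of $\gamma N(0,I_k)\bmod1$, then $x'$ would be exactly
Gaussian. By Poisson summation, each coordinate of that law has density
$1+2\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\cos(2\pi j\,\cdot)$, which is within
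$e^{-L}$ of $1$. So the two laws of $a$ are within total variation $ke^{-L}$.
\qed

From now on we analyze the experiment in which $a$ has this second law and $e$
keeps its conditional law given $a$. In it, $x\sim N(0,I_d)$ for every $T$. In
particular, a randomly drawn $T$ is independent of $x$.

\subsection{Proof of Lemma~\ref{lem:period}}

\paragraph{Case (b).} Take $T=2\pi$ and $\lambda=\eps B/(4\sqrt{kL})$, so that
$W=\eps B/4$. Then $\lambda>r$ and $k\lambda^2\le B^2/2$. Also
$T\le\lambda/\sqrt L$, because $\eps B\ge\Gamma$. For any $w\in\Lambda$, set
$\tilde y=1$ with probability
\[
\tfrac12+\tfrac14\tanh t_0+\tfrac14\sin(t_0+w).
\]
On $\mathcal E$, this differs from $u^\sharp(t_0+\xi)$ by at most
\[
\pi(t_0)=\tfrac14\big(\tanh(t_0+W)-\tanh(t_0-W)\big)+2\alpha .
\]
The first term has Lebesgue integral $W$, and the density of $t_0$ is at most
$1/B$. So $\E\pi(t_0)\le W/B+2\alpha\le\eps/2$.

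\paragraph{Case (a): parameters.} Let $h=r=\omega(\eps/\Gamma)$, so that
$m(h)\le\eps/\Gamma$. By \eqref{eq:stein} and $B|\bar u|\ge\eps$, we have
$\eps/\Gamma\le h\le B/\Gamma$. Set
\[
\lambda=2hL,\qquad T_0=h\sqrt L,\qquad
W=2h\sqrt k\,L^{3/2},\qquad N=W/T_0=2L\sqrt k .
\]
Then $\lambda>r$ and $W\sqrt L\le B/100$. In particular
$h^2\le k\lambda^2\le B^2/2$. Define a window and a centered link by
\[
\chi=\mathbf 1_{[-2W,2W]}*\varphi_{\sqrt2h},\qquad
F(w)=\big(u(t_0+w)-u_h(t_0)\big)\chi(w).
\]

\paragraph{The labeling rule.} Draw $T\sim N(T_0,2h^2)$. With negligible
probability $T\notin[T_0/2,2T_0]$, and in that case we output a Gaussian $x$ and
a random label. Otherwise $T\le\lambda/\sqrt L$. We then apply
Lemma~\ref{lem:lift} and set $\tilde y=1$ with probability
\[
p=u_h(t_0)+\sum_{w\in\Lambda}F(w).
\]
The window is unimodal, is at most $1$, and has integral $4W$. Its sum over any
coset of $T\Z$ is therefore at most $4W/T+1\le10N$. Since $u$ has contrast
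$1/\Gamma$, we get $|p-\frac12|\le(1+20N)/\Gamma\le\frac12$. So $p$ is a
probability.

\paragraph{Removing the LWE error.} We have $|F'|\le\chi+|\chi'|$ almost
everywhere. The function $|\chi'|$ is bounded by the sum of two translates of
$\varphi_{\sqrt2h}$, so its sum over a coset is at most $2/h$. Replacing
$\Lambda$ by $\xi+T\Z$ thus changes $p$ by at most
\[
2\alpha T_0(10N+2/h)=\alpha(20W+4\sqrt L)\le\eps/8 .
\]

\paragraph{Averaging over the period.} Fix $x\in\mathcal E$ and consider the
terms $F(\xi+\ell T)$ for $\ell\in\Z$. As $|\xi|\le W$, the quantity
$1-\chi(\xi)$ is negligible. So the term $\ell=0$, added to $u_h(t_0)$, equals
$u(t_0+\xi)$ up to a negligible error. For $|\ell|>8N$ and $T\ge T_0/2$ we have
$|\xi+\ell T|>3W$, and these terms have negligible sum. In the remaining terms,
of which there are at most $16N$, we may let $T$ range over all of $\R$ at
negligible cost.

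Fix $0<|\ell|\le8N$. Then $\xi+\ell T\sim N(\mu,\sigma^2)$ with $|\mu|\le9W$ and
$\sigma^2=2\ell^2h^2\ge2h^2$. For $|v|\le2W$, completing the square gives
\[
\varphi_{\sqrt2h}(w-v)\,\varphi_\sigma(w-\mu)
=\varphi_{\sqrt{2h^2+\sigma^2}}(\mu-v)\,\varphi_\tau(w-v').
\]
Here $v'$ lies between $v$ and $\mu$, and
$\tau^{-2}=(2h^2)^{-1}+\sigma^{-2}$, so $h^2\le\tau^2\le2h^2$. Integrating over
$v\in[-2W,2W]$ shows that $\chi(w)\varphi_\sigma(w-\mu)$ is a mixture, of total
mass at most $1$, of densities $\varphi_\tau(w-v')$ with $|v'|\le9W$. Each of
them satisfies
\[
\int u(t_0+w)\,\varphi_\tau(w-v')\,dw
=\E\,u_h\big(t_0+v'+\sqrt{\tau^2-h^2}\,G\big).
\]
Up to a negligible error, the right side differs from $u_h(t_0)$ by at most
\[
V(t_0)=\int_{-10W}^{10W}|u_h'(t_0+w)|\,dw .
\]
Hence $|\E_TF(\xi+\ell T)|$ is at most $V(t_0)$ plus a negligible term. Summing
over $\ell$ proves the inequality of the lemma with
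\[
\pi(t_0)=\min\{1,\,16N\,V(t_0)+\eps/4\}\,\mathbf 1\{|t_0|\le B\sqrt L\}.
\]

\paragraph{The mass of $\pi$.} Let $B_1^2=B^2-h^2$, so that
$B^2/2\le B_0^2\le B_1^2$. For $|t|\le B\sqrt L$ and $|w|\le10W$,
\[
\varphi_{B_0}(t)\le\sqrt2\,\varphi_{B_1}(t)
\le\sqrt2\,e^{(10WB\sqrt L+50W^2)/B_1^2}\,\varphi_{B_1}(t+w)
\le2\varphi_{B_1}(t+w).
\]
By \eqref{eq:m}, it follows that
$\E[V(t_0)\mathbf 1\{|t_0|\le B\sqrt L\}]\le40W\,m(h)/h$. Therefore
\[
\E\pi(t_0)\le2560\,kL^{5/2}m(h)+\eps/4\le\eps/2 .
\]

Finally, $u_h$ and $V$ are one-dimensional integrals of functions with
polynomial Lipschitz constants. They can be computed to accuracy $\eps/(CN)$ in
polynomial time, and the slack in the term $\eps/4$ covers the resulting error.
\qed

\subsection{Proof of Lemma~\ref{lem:pad}}

Let $\widetilde P$ be the law of $(x,\tilde y)$. Repeat the following until
there is an output. With probability $1/3$, output a draw from $\widetilde P$.
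Otherwise draw $x\sim N(0,I_d)$ and a uniform label, and output them with
probability $\pi(t_0)$.

Let $R$ be the measure that gives each label the density $\pi(t_0)$ relative to
$N(0,I_d)$. The output has law
$D=(\widetilde P+R)/(1+2\E\pi(t_0))$. By Lemma~\ref{lem:period},
$\widetilde P+R\ge P_\beta$ on $\mathcal E$, for both labels. Since
$2\E\pi(t_0)\le\eps$, the measure $D-(1-\eps)P_\beta\mathbf 1_{\mathcal E}$ is
nonnegative. It has mass $\eps+(1-\eps)\mathbb P(\mathcal E^c)$; let $Q$ be its
normalization. Then $D$ is within total variation $\mathbb P(\mathcal E^c)$ of
$(1-\eps)P_\beta+\eps Q$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Generate $n$ independent samples by Lemmas~\ref{lem:lift}--\ref{lem:pad}. Their
joint law is within total variation $n(ke^{-L}+4e^{-L/2})\le1/10$ of $n$ draws
from a Huber contamination of $P_\beta$. The vector $\beta$ is $(k+1)$-sparse
and has norm $B$. So with probability at least $2/3-1/10>1/2$, the estimator
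returns $\widehat\beta$ with $\|\widehat\beta-\beta\|_2\le r<\lambda$. The signs
of $\widehat\beta_2,\dots,\widehat\beta_{k+1}$ are then $z$. \qed

\section{Proofs for the Estimator}

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $\mathcal G$ and $\mathcal B$ index the inliers and the outliers. By
standard concentration and a union bound, the following hold with probability
$1-\delta$.
\begin{itemize}
\item $|\mathcal B|\le2\eps n$.
\item The empirical second moment of $x$ on $\mathcal G$ is entrywise within
$\eps/S$ of $I$.
\item For each $\psi$, the empirical mean of $\psi x$ on $\mathcal G$ is
entrywise within $\eps/\sqrt S$ of $\E[\psi x]$.
\item For every $S$-sparse unit $v$ and every $A\subseteq\mathcal G$ with
$|A|\le3\eps n$, we have
$\frac1n\sum_{i\in A}\ip{v}{x_i}^2\le C\eps\log(1/\eps)$.
\end{itemize}
The last item is the Gaussian operator norm bound, applied to all submatrices
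with at most $3\eps n$ rows and $S$ columns.

Let $\kappa=1/((1-2\eps)n)$, and let $\mathcal H$ be the set of $H\succeq0$ with
$\mathrm{tr}\,H=1$ and $\sum_{j,j'}|H_{jj'}|\le S$. Choose
$w\in[0,\kappa]^n$ with $\sum_iw_i=1$ to minimize, within $\eps$, the convex
function $\max_{H\in\mathcal H}\sum_iw_ix_i^\top Hx_i$. Uniform weights on
$\mathcal G$ are feasible and have value at most $1+\eps$. For an $S$-sparse
unit $v$ we have $vv^\top\in\mathcal H$, so
$\sum_iw_i\ip{v}{x_i}^2\le1+2\eps$.

The deficits $\kappa-w_i$ lie in $[0,\kappa]$ and sum to $2\eps n\kappa$. The
last item therefore gives
$\sum_{\mathcal G}(\kappa-w_i)\ip{v}{x_i}^2\le C\eps\log(1/\eps)$. Also
$\kappa\sum_{\mathcal G}\ip{v}{x_i}^2\ge1-\eps$. Together these imply
$\sum_{\mathcal B}w_i\ip{v}{x_i}^2\le C\eps\log(1/\eps)$.

Set $\widehat\theta_\psi=\sum_iw_i\psi_ix_i$, where $\psi_i=\psi(x_i,y_i)$. Then
\[
\widehat\theta_\psi=\kappa\sum_{\mathcal G}\psi_ix_i
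-\sum_{\mathcal G}(\kappa-w_i)\psi_ix_i+\sum_{\mathcal B}w_i\psi_ix_i .
\]
In direction $v$, the first sum is within $C\eps$ of $\E[\psi x]$, because
$1\le\kappa|\mathcal G|\le1+3\eps$. Each of the other two has total weight
$O(\eps)$, so it is at most $C\eps\sqrt{\log(1/\eps)}$ by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

For $\phi\in[0,\pi]$ let
$f_\phi(g)=\E[u(Bg\cos\phi+BG'\sin\phi)\,G']$. Stein's identity and the
Lipschitz property give
\begin{equation}\label{eq:flip}
\E|f_\phi(G)|=m(B\sin\phi),\qquad
\E|f_\phi(G)-f_{\phi'}(G)|\le B|\phi-\phi'| .
\end{equation}
For $\phi$ in a grid of spacing $\eps/B$, let $\sigma_\phi$ be the sign of a
numerical approximation to $f_\phi$ with accuracy $\eps$. Apply
Lemma~\ref{lem:weights} to $\psi=y\,\sigma_\phi(\ip{a}{x})$.

The mean $\theta_\phi=\E[\psi x]$ lies in the span of $a$ and $\beta$. Keep the
coordinates of its estimate on the support of $a$, together with the $s$ largest
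of the others. The error on the kept coordinates is at most $\eps_1$. The missed
coordinates of $\theta_\phi$ have norm at most $2\eps_1$, by comparison with the
kept coordinates on which $\theta_\phi$ vanishes. Project the result on
$a^\perp$, and let $p(a)$ be the longest vector obtained as $\phi$ varies.

Let $\phi^*$ be the angle between $a$ and $\beta$, so that
$\rho(a)=B\sin\phi^*$. The projection of $\theta_\phi$ on $a^\perp$ is parallel
to $\beta_a$, with signed length $\E[\sigma_\phi(G)f_{\phi^*}(G)]$. Its absolute
value is at most $m(\rho(a))\le\rho(a)$, which proves (i). For the grid point
nearest $\phi^*$, it is at least $m(\rho(a))-4\eps$ by \eqref{eq:flip}. This
proves (ii), since $3\eps_1+4\eps\le\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $K=\lceil\log_2(B/\eps)\rceil+1$ and $S=(K+4)s$. We use at most $K+1$
batches, each with $M=O(B^2/\eps^2)$ functions, one of which is $\psi=y$. The
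functions for a batch depend only on earlier batches. Taking
$\delta=1/(10K+10)$ gives the stated sample size, and with probability $9/10$
Lemma~\ref{lem:weights} holds for all batches. The support of $a$ grows by at
most $s$ per step, so Lemma~\ref{lem:probe} applies throughout.

If $a$ is loud, then (i) gives $\rho(a)\ge19\zeta$. It also shows that the sine
of the angle between $p(a)$ and the line of $\beta_a$ is at most $1/20$, so this
angle is below $3^\circ$. Consequently the component $\beta^\perp$ of $\beta$
normal to the plane of $a$ and $p(a)$ has norm at most $\rho(a)/20$. At a grid
point $a'$ with unit tangent $e$, we have
\[
\beta_{a'}=\ip{\beta}{e}\,e+\beta^\perp .
\]

\emph{Step 2 is always possible.} Some grid point has
$|\ip{\beta}{e}|\le\eps\le\zeta$. If it is loud, then $\rho(a')\ge19\zeta$, so
$\beta_{a'}$ makes an angle of at least $86^\circ$ with the tangent line. Its
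probe then makes an angle of at least $83^\circ$ with that line.

\emph{Every loud step makes progress.} If the chosen $a'$ is loud, then
$\beta_{a'}$ makes an angle of at least $57^\circ$ with the tangent line. Hence
$\rho(a')\le\|\beta^\perp\|_2/0.8\le\rho(a)/16$.

A loud point has $\rho\ge19\zeta$, so a quiet $a$ is reached within $K$ steps.
By (ii) it satisfies $m(\rho(a))\le21\zeta$, that is,
$\rho(a)\le\omega_*:=\omega(21\zeta)$.

If $\omega_*\ge B/2$, either sign gives error at most $2B\le4\omega_*$.
Otherwise $B|\bar u|=m(B)>21\zeta$ and $|\ip{a}{\beta}|\ge B/2$. Then
$|\ip{a}{\E[yx]}|>\eps_1$. As $\bar u$ is known, the estimate of
$\E[yx]=\bar u\beta$ reveals the sign of $\ip{a}{\beta}$. With that sign, the
error is at most $\sqrt2\,\rho(a)\le4\omega_*$. \qed

\section{Technical Details of the Examples}\label{app:ex}

\subsection{The modulus of $u^\sharp$ and $u^\flat$}

The Fourier transform of $\mathrm{sech}^2$ is positive. So for both links,
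$u'(t)=\int_0^\infty\cos(\nu t)\,d\mu(\nu)$ with $\mu\ge0$. If $t$ is a centered
Gaussian, then $\E[\cos\nu t\cos\nu_0t]$ is nonnegative, and it is at least
$1/2$ when $\nu=\nu_0$. Testing $u_\rho'$ against $\cos\nu_0t$ gives
\begin{equation}\label{eq:atom}
m(\rho)\ge\tfrac12\,\rho\,\mu(\{\nu_0\})\,e^{-\rho^2\nu_0^2/2}.
\end{equation}

For $u^\sharp$, take $\nu_0=1$. This gives $m(\rho)\ge\rho/14$ for $\rho\le1$.
Also $\bar u\ge\frac14\E\,\mathrm{sech}^2(BG)\ge c/B$, so $m(\rho)\ge c\rho/B$
for all $\rho$. Thus $\omega(\eps)\le14\eps$ when $\eps<c/B$, and
$\omega(\eps)\le C\eps B$ always. With Theorems~\ref{thm:upper} and
\ref{thm:lower}(b), this proves parts 2 and 3 of Corollary~\ref{cor:norm}.

For $u^\flat$, apply \eqref{eq:atom} with $\nu_0=1$ if $\rho\le1$, and with
$\nu_0=2^{-j}$ if $2^j\le\rho<2^{j+1}$. This gives
$m(\rho)\ge c\min\{\rho,1\}/J$. So $\omega(\eps)\le CJ\eps$ for $\eps<c/J$,
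which proves the first claim of Corollary~\ref{cor:other}.

\subsection{The minimax error for $u^\sharp$}

Let $\|\beta\|_2=\|\beta'\|_2=B$ and $\Delta=\|\beta-\beta'\|_2$. Write
$t=\ip{\beta}{x}$ and $t'=\ip{\beta'}{x}$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\beta,P_{\beta'})=\E|u^\sharp(t)-u^\sharp(t')|
\ge c\min\{1,\Delta\}.
\end{equation}
The variables $X=(t+t')/2$ and $Y=(t-t')/2$ are independent centered Gaussians,
and $Y$ has standard deviation $\Delta/2$. Since
$\E|\cos X|\ge\E\cos^2X\ge1/2$,
\[
\E|\sin t-\sin t'|=2\,\E|\cos X|\,\E|\sin Y|\ge c_1\min\{1,\Delta\}
\]
for a universal $c_1\in(0,1)$. If $\Delta\le B$, the density of $X$ is at most
$1/B$, so $\E|\tanh t-\tanh t'|\le4\E|Y|/B\le2\Delta/B$. For $B\ge4/c_1$, these
two bounds prove \eqref{eq:tv} whenever $\Delta\le c_1B/4$. For larger $\Delta$,
the vector $\E[(u^\sharp(t)-u^\sharp(t'))x]=\bar u(\beta-\beta')$ has norm at
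least $c$. Bessel's inequality and $|u^\sharp(t)-u^\sharp(t')|\le1$ then give
\eqref{eq:tv}.

Now take an $\eps$-net of the $s$-sparse vectors of norm $B$, of size
$(dB/\eps)^{Cs}$. Some net point is within total variation $2\eps$ of the data
distribution. Given $\mathcal N$ candidates, the minimum distance estimator
\cite{Yat} returns one whose distance to the data distribution is at most three
times the smallest, plus $C\sqrt{\log\mathcal N/n}$, with probability $9/10$.
So $\mathrm{TV}(P_{\widehat\beta},P_\beta)\le C\eps$, and \eqref{eq:tv} proves
part 1 of Corollary~\ref{cor:norm}.

\subsection{Additive noise}

Let $y=v(\ip{\beta}{x})+N(0,1)$ with $v=4u^\sharp-2=\tanh+\sin$. For means in
$[-2,2]$, the total variation between unit-variance Gaussians is comparable to
the difference of the means. So \eqref{eq:tv} and the minimax bound persist.

For the hardness, add $N(0,1)$ noise to the simulated mean
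$\tanh t_0+\sin(t_0+w)$. On $\mathcal E$, the simulated and true conditional
densities of $y$ differ by at most $4\pi(t_0)g(y)$, where
$g(y)=\max_{|\mu|\le2}|\varphi_1'(y-\mu)|$ has bounded integral. In
Lemma~\ref{lem:pad}, let $R$ have density $4\pi(t_0)g(y)$. Decreasing $\lambda$
by a constant factor keeps the mass of $R$ below $\eps$, and the rest of the
proof is unchanged.

\subsection{Monotone links}

Rotate $\beta$ through an angle $\phi$ within its support, assuming without loss
that this has two coordinates. Along the rotation, the index and its derivative
are independent $N(0,B^2)$ variables. Hence
$\mathrm{TV}(P_\beta,P_{\beta'})\le\phi B\,\E|u'(BG)|$, which equals
$\phi B\bar u$ for a nondecreasing link. Take
$\phi=\min\{1,\eps/(B\bar u)\}$. Two laws within total variation $\eps$ have a
common Huber contamination \cite{CGR}, and here
$\|\beta-\beta'\|_2\ge c\,\omega(\eps)$. No estimator can be within half this
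distance of both with probability $2/3$. Nonincreasing links are symmetric, and
this proves the second claim of Corollary~\ref{cor:other}.

\end{document}
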